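# Breakdown on random data and exact local rates of the Newton-type algorithm for edge convex networks

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The edge convex minimum $L_p$-norm network through strictly convex data in $R^3$ can be computed by a Newton-type algorithm. The algorithm converges locally for non-degenerate data, and experiments have suggested that it converges globally. We prove that on large random samples it cannot make its first step from the unconstrained minimum norm network. Let a $C^2$ function with positive definite Hessian be sampled at $n$ independent points of a convex body, with a density bounded above and away from zero. For large $n$, with probability at least $1-\exp(-cn/\log^4 n)$, the first Newton system has no solution and its matrix has nullity at least $cn$. We also show that local convergence holds for all strictly convex data on convex domains if and only if $p\le3$. Every subquadratic rate that we obtain is attained by data with at most seven points.

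KEY WORDS: convex interpolation; minimum norm network; Newton's method; random triangulation; rate of convergence

## 1. INTRODUCTION

Passing a smooth surface through scattered points $(x_i,y_i,z_i)$ is a basic task of geometric design. Nielson [1] divides it into three steps.

(i) Triangulate the projections $(x_i,y_i)$.

(ii) On the edges, build the smooth curve network whose second derivative has least norm.

(iii) Fill in the triangles.

In Reference [2], Andersson *et al.* consider convex data and require every curve in step (ii) to be convex. They reduce this problem to a nonlinear system. The reduction extends from $L_2$ to $L_p$, $1<p<\infty$; see Reference [3].

In Reference [4], Vlachkova analyses Newton's method for this system. For non-degenerate data she proves local convergence, which is quadratic for $p\le2$ and superlinear for $p>2$. Her experiments, with $p=2$, start from Nielson's unconstrained network and stop after three iterations. She remarks that they suggest global convergence.

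The univariate method goes back to References [5, 6]. For $p=2$, Dontchev *et al.* [7, 8] proved its local quadratic convergence without a non-degeneracy assumption, and the global convergence of a damped variant.

In this paper we show how far the results of Reference [4] can be improved. First, global convergence fails for typical large samples, even from a paraboloid. Take any $C^2$ function with positive definite Hessian on a convex body, and independent nodes with a density bounded above and away from zero. Theorem 3.1 shows that almost surely, for all large $n$, the first Newton system at the unconstrained network is inconsistent. This holds for every $p$, and it persists under perturbations of the initial guess of any fixed size. A line search cannot help, because there is no Newton direction.

Second, for strictly convex data on a convex domain, non-degeneracy can be dropped from the local theory exactly when $p\le3$. The worst-case rate for degenerate data is quadratic at $p=2$, but arbitrarily close to linear for $p$ just below 2. For $p>3$, starting points arbitrarily near the solution can be sent to infinity. For non-degenerate data and $p>2$ the worst-case order is exactly $p/(p-1)$. These results are collected in Theorem 4.1.

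Several ingredients have precedents. Schmelzer and Stoll [9] point out that active-set guesses for quadratic programs with general constraints can produce singular systems. Finding a fixed bad configuration inside a random triangulation is a familiar device; see Reference [10]. Our energy estimate is a discrete form of Widman's hole-filling argument [11]. The factor $2-p$ in Section 4 is the classical multiplier of Newton's method for minimizing $|x|^{p/(p-1)}$, and the case $p=2$ of that section is the network analogue of Reference [8].

Section 2 fixes notation and characterizes breakdown. Section 3 treats random data and Section 4 the local rates. Section 5 contains a small example and concluding remarks.

## 2. NOTATION AND RELATED RESULTS

The data are points $(V_i,z_i)$, $i=1,\dots,n$, with distinct, non-collinear nodes $V_i\in R^2$. Throughout, the domain $D$ is the convex hull of the nodes.

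**Definition 2.1.** *The data are strictly convex if there is a triangulation $T$ of $D$, with vertices $V_1,\dots,V_n$, whose piecewise linear interpolant $L$ is convex and has a gradient jump across every interior edge.*

We consider only such data. Let $E$ be the set of edges of $T$. For $e=e_{ij}\in E$, let $\|e\|$ be its length, $u_{ij}$ the unit vector from $V_i$ to $V_j$, and $s_{ij}=(z_j-z_i)/\|e\|$.

A *smooth interpolation network* $F$ consists of functions on the edges that interpolate the data and have a common tangent plane at each node. Thus there are vectors $g_i\in R^2$ such that the derivative at $V_i$ along $e_{ij}$ is $g_i\cdot u_{ij}$.

Let $\varphi$ be a network that is linear on each edge, and let $\varphi_{ij}$ be its value on $e_{ij}$ at $V_i$. We denote by $\mathcal S$ the space of such networks satisfying

$$\sum_j\varphi_{ij}u_{ij}=0\quad\text{at every node }V_i. \tag{2.1}$$

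The basic curve networks of References [2, 4] form a basis of $\mathcal S$. We write $\varphi(\alpha)$ for the element with coefficient vector $\alpha$. Newton's method does not depend on the choice of basis. With $1/p+1/q=1$, define $\Psi$, $\Phi$ and $d$ by

$$\Psi(\alpha)=\frac1q\int_E\varphi(\alpha)_+^q,\qquad \Phi=\nabla\Psi,\qquad \beta^Td=\sum_{i,j}\varphi_{ij}(\beta)s_{ij}.$$

**Theorem 2.1** (References [2, 3, 12]). *(a) The system $\Phi(\alpha)=d$ has a unique solution $\alpha^*$. The network $\varphi(\alpha^*)_+^{q-1}$ is the second derivative of the smooth interpolation network that minimizes $\|F''\|_p$ subject to $F''\ge0$.*

*(b) For $1<r<\infty$, a unique smooth interpolation network $F_r$ minimizes $\|F''\|_r$ without constraints. It satisfies $|F_r''|^{r-2}F_r''=\varphi(\alpha^{[r]})$ for some vector $\alpha^{[r]}$.*

The data are *degenerate* if $\varphi(\alpha^*)$ vanishes on a whole edge. The algorithm of Reference [4] is

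$$\Phi'(\alpha^\nu)(\alpha^{\nu+1}-\alpha^\nu)=d-\Phi(\alpha^\nu), \tag{2.2}$$

where the symmetric matrix $\Phi'(\alpha)$ is given by

$$\beta^T\Phi'(\alpha)\beta=(q-1)\int_{\{\varphi(\alpha)>0\}}\varphi(\alpha)^{q-2}\varphi(\beta)^2. \tag{2.3}$$

This integral is finite for every $\alpha$, so we use (2.3) for degenerate data as well. The initial vector proposed in Reference [4] is $\alpha^{[2]}$.

Call an edge *inactive* for $\alpha$ if $\varphi(\alpha)\le0$ on all of it. Call a node *blocked* if the directions of its inactive edges are linearly dependent. In particular, three inactive edges block a node.

**Lemma 2.1.** *If no node is blocked for $\alpha^\nu$, then $\Phi'(\alpha^\nu)$ is positive definite. If $k\ge1$ nodes are blocked, then its nullity is at least $k$ and (2.2) has no solution. In particular, $\Phi'(\alpha^*)$ is positive definite.*

*Proof.* By (2.3), $\beta$ lies in the kernel exactly when $\varphi(\beta)$ is supported on inactive edges. By (2.1), the kernel is the direct sum, over the nodes, of the spaces of linear dependences among inactive directions. Every $\beta$ in the kernel satisfies $\beta^T\Phi(\alpha^\nu)=0$. It remains to find, at a blocked node $V_i$, a dependence $\sum_j\lambda_ju_{ij}=0$ with $\sum_j\lambda_js_{ij}\ne0$.

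Suppose there is none. Then $s_{ij}=g\cdot u_{ij}$ for some $g$ and all inactive edges at $V_i$. After subtracting an affine function, the data vanish at both ends of all these edges.

By strict convexity, the affine piece of $L$ on a triangle lies strictly below the data at all nodes outside that triangle. Take a triangle containing $e_{ij}$ and lower this piece slightly at its third vertex. The gradient $w_j$ of the resulting function satisfies $w_j\cdot u_{ij}=0$, and $w_j\cdot u_{ik}<0$ for the other inactive edges at $V_i$.

Now choose a dependence with two or three non-zero coefficients. It has an index $j$ such that the other non-zero coefficients share a sign. Taking the inner product with $w_j$ gives a contradiction.

Finally, (2.2) is solvable at $\alpha^*$, so no node is blocked there. ∎

The last assertion extends Lemma 3.1 of Reference [4] to degenerate data. It also avoids the local linear independence of the basic networks, which is used in that proof and does not hold in general.

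## 3. BREAKDOWN ON RANDOM DATA

Let $\Omega\subset R^2$ be a compact convex set with interior points. Let $f\in C^2(\Omega)$ have a Hessian with eigenvalues in $[\mu_1,\mu_2]$, where $\mu_1>0$, and put $z_i=f(V_i)$. Fix $1<r<\infty$ and an interior point $X_0$. After rotating the plane and multiplying $f$ by a positive constant, the quadratic Taylor term of $f$ at $X_0$ is

$$Q(x,y)=x^2+\omega y^2,\qquad\omega\ge1.$$

We first construct a cluster of nodes that contains a blocked node whenever its energy is moderate. Next we bound that energy. Then we show that a random sample contains many such clusters.

Define

$$J(a,b)=\min\Big\{\frac1r\int_0^1|w|^r:\ \int_0^1(1-t)w=a,\ \int_0^1tw=b\Big\}.$$

This is the convex conjugate of $\frac1{r'}\int_0^1|(1-t)u+tv|^{r'}dt$, where $1/r+1/r'=1$. Hence $J$ is $C^1$, strictly convex, symmetric, homogeneous of degree $r$, and comparable to $|a|^r+|b|^r$. For the minimizing $w$, the function $|w|^{r-2}w$ is linear with end values $\nabla J(a,b)$. We need the facts

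$$\nabla J(1,1)=2^{r-1}(1,1),\qquad \partial_bJ(1,0)<0. \tag{3.1}$$

For the first, $w\equiv2$. For the second, $w$ is monotone and changes sign at some $t_0\in(0,1)$. Since $\int(t-t_0)w=-t_0<0$, it is negative at $t=1$.

Given the vectors $g_i$, the least value of $\frac1r\int|F''|^r$ on $e=e_{ij}$ is $\|e\|J(a,b)$, where

$$a=\frac{s_{ij}-g_i\cdot u_{ij}}{\|e\|},\qquad b=\frac{s_{ji}-g_j\cdot u_{ji}}{\|e\|}.$$

We call this value the *energy* of $e$ and put $(\varphi_{ij},\varphi_{ji})=\nabla J(a,b)$. The network $F_r$ minimizes the total energy, and (2.1) is the stationarity condition with respect to $g_i$.

We begin with a one-dimensional model. Let $h=3^{-1/(r-1)}$, $\Lambda\ge1$ and $m=\lceil\Lambda^r\rceil$. Take eight *columns* of vertices as follows.

| column | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| abscissa | $-h-2\Lambda$ | $-h-\Lambda$ | $-h$ | $0$ | $1$ | $2$ | $2+\Lambda$ | $2+2\Lambda$ |
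| vertices | 1 | $m$ | 1 | 1 | 3 | 1 | $m$ | 1 |

The graph $\Gamma$ joins every vertex of a column to every vertex of the next. The three edges between columns 4 and 5 are the *middle edges*. They share a vertex.

Give a vertex $v$ with abscissa $c_v$ the height $c_v^2$ and the slope $2c_v+\gamma_v$. The energy under external forces $\tau_v$ is

$$G(\gamma)=\sum_{vw\in\Gamma}l_{vw}\,J\Big(1-\frac{\gamma_v}{l_{vw}},\,1+\frac{\gamma_w}{l_{vw}}\Big)-\sum_v\tau_v\gamma_v,\qquad l_{vw}=c_w-c_v>0.$$

This function is strictly convex and coercive.

**Lemma 3.1.** *For all $K,M>0$ there is $\Lambda$ with the following property. If $\sum|\tau_v|\le K$ and $\gamma$ minimizes $G$, then both components of $\nabla J(1-\gamma_v,1+\gamma_w)$ are less than $-M$ on each middle edge $vw$.*

*Proof.* Let

$$I(a,b,c)=J(1-a,1+b)+J(1-b,1+c)-I_0,$$

where $I_0$ is chosen so that $\min I=0$. By symmetry and strict convexity the minimizer is $(\kappa,0,-\kappa)$, and $\kappa>0$ by (3.1).

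Put $\gamma=\Lambda\sigma$. Up to an additive constant,

$$\Lambda^{-r}G=\Lambda^{1-r}\sum I+I_\Lambda-\Lambda^{1-r}\sum\tau_v\sigma_v.$$

Here $\sum I$ runs over the $m$ paths through columns 1–3 and the $m$ paths through columns 6–8. Since $h^{1-r}=3$, the contribution of the remaining edges is

$$I_\Lambda=\sum_{j=1}^3\Big[J\big(\tfrac h\Lambda-\sigma_3,\tfrac h\Lambda+\sigma_4\big)+J\big(\tfrac1\Lambda-\sigma_4,\tfrac1\Lambda+\sigma_{5j}\big)+J\big(\tfrac1\Lambda-\sigma_{5j},\tfrac1\Lambda+\sigma_6\big)\Big],$$

where the unknowns are indexed by their columns.

Since $J$ grows superlinearly,

$$K\max|\sigma_v|\le\tfrac12\Big(\sum I+I_\Lambda\Big)+C,$$

with $C$ independent of $\Lambda$. Compare the minimizer with the point where every $I$ vanishes and $\sigma_4=\sigma_{5j}=0$. This gives $\Lambda^{1-r}\sum I+I_\Lambda\le C'$.

On each side, therefore, some path has $I\le C'\Lambda^{r-1}/m\le C'/\Lambda$. As $\Lambda\to\infty$ we obtain $\sigma_3\to-\kappa$ and $\sigma_6\to\kappa$, uniformly in $\tau$. The remaining arguments $\sigma_4,\sigma_{5j}$ of $I_\Lambda$ are bounded, and the derivatives of $I_\Lambda$ with respect to them are $O(\Lambda^{1-r})$. Hence they converge to the minimizer of $\sum_j\Theta(\sigma_4,\sigma_{5j})$, where

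$$\Theta(a,b)=J(\kappa,a)+J(-a,b)+J(-b,\kappa).$$

Since $\Theta(-b,-a)=\Theta(a,b)$, the limits have the form $\sigma_4=\xi$, $\sigma_{5j}=-\xi$. The number $\xi$ minimizes $2J(\kappa,\xi)+J(-\xi,-\xi)$. By (3.1) this function has a negative derivative at $0$, so $\xi>0$. Consequently

$$\nabla J(1-\Lambda\sigma_4,1+\Lambda\sigma_{5j})=-\Lambda^{r-1}\big((2\xi)^{r-1}(1,1)+o(1)\big),$$

which proves the lemma. ∎

Next we realize the model in the plane. Place the $k$ vertices of a column with abscissa $c$ at $(c,j\eta)$, $j=0,\dots,k-1$. Add four *frame* points $(\pm R,0)$ and $(0,\pm R/\sqrt\omega)$. We call this set the *cluster*.

For large $R$ and small $\eta$, the cluster has a triangulation $T_0$ with the following edges:

- the edges of $\Gamma$;
- the vertical edges between consecutive vertices of a column;
- the four sides of the frame;
- 18 *long edges*, which join the top of each column to the upper frame point, the bottom of each column to the lower one, and columns 1 and 8 to $(-R,0)$ and $(R,0)$, respectively.

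A *$\delta$-copy* is a set of data, triangulated by $T_0$, whose nodes and heights are within $\delta$ of the cluster points and of the values of $Q$ there.

**Lemma 3.2.** *For all $C_0,M>0$ one can choose $\Lambda,R,\eta,\delta$ so that the following hold.*

*(a) For each triangle of $T_0$, the affine interpolant of $Q$ is strictly below $Q$ at the other cluster points and on the circle of radius $5R$ about the origin.*

*(b) The edges of any $\delta$-copy have total length at most $50R$.*

*(c) Suppose vectors $g_v$ give a $\delta$-copy an energy of at most $C_0R$, and (2.1) holds at all column vertices. Then $\varphi<-M$ on the three middle edges.*

*Proof.* When $R$ is large and $\eta$ is small, the long edges have lengths between $R/(2\sqrt\omega)$ and $2R$. The energy bound then gives $|\varphi|\le K/18$ on them, where $K$ depends only on $r,\omega,C_0$. Choose $\Lambda$ from Lemma 3.1 for this $K$. Then fix $R$ so large that the columns lie in $|x|\le R/2$ and $\Gamma$ has total length at most $R/2$. Statement (b) follows for small $\eta$ and $\delta$.

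For (a), stretch the $y$-axis by $\sqrt\omega$. It suffices to show that each closed circumdisc contains no other cluster point and lies within distance $4R$ of the origin. Let $c,c'$ be the abscissae of adjacent columns, counting $(\pm R,0)$ as columns.

The circumcircle of a triangle with a vertical side tends, as $\eta\to0$, to the circle with diameter $[c,c']\times\{0\}$. This circle excludes all other columns and both remaining frame points. The circumcircle itself meets the line of the vertical side only at the two ends of that side.

The circumcircle of an upper triangle tends to the circle through $(c,0)$, $(c',0)$ and $(0,R)$. Its centre is

$$\Big(\frac{c+c'}2,\ \frac{R^2+cc'}{2R}\Big),$$

which lies above the $x$-axis, and its radius is at most $\sqrt2R$. This circle excludes the other columns and $(0,-R)$. The remaining vertices of the two columns lie directly below vertices of the triangle, which lie below the centre, so they are excluded too. Lower triangles are treated in the same way. Thus (a) holds for small $\eta$.

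Now suppose that (c) fails for $\delta=0$ along a sequence $\eta\to0$. The energy of an edge equals $\|e\|^{1-r}J(\|e\|a,\|e\|b)$, and the chord slopes are bounded. Hence all numbers $g_v\cdot u_{vw}$ are bounded. Every column vertex has an edge of $\Gamma$, and also a vertical edge or an edge to the upper frame point. So its vector $g_v$ is bounded. Pass to a subsequence along which these vectors, and the values of $\varphi$ on the long edges, converge. Write the first component of $\lim g_v$ as $2c_v+\gamma_v$.

Take the $x$-component of (2.1). The vertical edges contribute nothing. In the limit we obtain $\nabla G(\gamma)=0$, where the forces $\tau_v$ come from the long edges and satisfy $\sum|\tau_v|\le K$. Some end value on a middle edge is at least $-M$ in the limit, contrary to Lemma 3.1.

We may therefore fix $\eta$ so that (a) holds, and (c) holds for $\delta=0$. If (c) failed along a sequence $\delta\to0$, all the $g_v$ would again be bounded. A limit would then violate (c) for $\delta=0$. ∎

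It is essential that the energy bound required in (c) be available before the cluster is chosen. The next lemma provides it.

Fix a point $X$ and numbers $\rho,A>0$. Let $U_k$ be the closed disc with centre $X$ and radius $k^2\rho$, and put $\beta=\frac12\sqrt{\mu_1/\mu_2}$. For $k\ge1$ consider the condition

**$(A_k)$** The ring $U_{k+1}\setminus U_k$ contains at most $Ak^5$ nodes, and every open disc of radius $\beta k\rho$ inside the ring contains a node.

**Lemma 3.3.** *There are $\theta\in(0,1)$ and $C_1$, depending only on $r,f,\Omega,A$, with the following property. Let $U_{\bar k}\subset\Omega$, and let $(A_k)$ hold for $1\le k<\bar k$. Suppose that, with four nodes excepted, the edges incident to nodes in $U_1$ have total length at most $10\rho$. Then the energy of $F_r$ on the edges inside $U_1$ is at most $C_1(\rho+\theta^{\bar k}n)$.*

*Proof.* We first show that for $k<\bar k$ no edge joins $U_k$ to the exterior of $U_{k+1}$. Such an edge would contain a point $Z$ at distance $(k^2+k)\rho$ from $X$, and hence at distance at least $k\rho$ from both ends. Let $\ell$ be the affine piece of $L$ on a triangle containing the edge. Then

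$$(\ell-f)(Z)\ge\mu_1(k\rho)^2/2.$$

By Taylor's formula, $\ell-f>0$ on an open half-disc with centre $Z$ and radius $2\beta k\rho$. This half-disc lies in the ring. It contains no node, because $\ell\le f$ at all nodes. This contradicts $(A_k)$.

Let $\mathcal E_k$ and $\mathcal L_k$ be the total energy and the total length of the edges inside $U_k$. A planar graph has at most three times as many edges as vertices. Therefore

$$\mathcal L_k\le10\rho+3(4+Ak^6)\cdot2k^2\rho\le Ck^8\rho.$$

Replace $g_i$ by $\nabla f(V_i)$ at all nodes in $U_k$. At those ends the arguments of $J$ then lie in $[0,\mu_2/2]$. An edge inside $U_k$ now has energy at most $C\|e\|$. An edge leaving $U_k$ has energy at most $C$ times the sum of its length and its former energy. By the minimality of $F_r$,

$$\mathcal E_k\le C(\mathcal L_{k+1}+\mathcal E_{k+1}-\mathcal E_k).$$

Hence $\mathcal E_k\le\theta(\mathcal L_{k+1}+\mathcal E_{k+1})$ with $\theta=C/(C+1)$. Making the same replacement at all nodes shows that the total energy is $O(n)$. Iteration gives

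$$\mathcal E_1\le C\rho\sum_{k\ge1}\theta^k(k+1)^8+C\theta^{\bar k-1}n.\qquad ∎$$

We can now prove the first main result.

**Theorem 3.1.** *Let $\Omega\subset R^2$ be a compact convex set with interior points, and let $f\in C^2(\Omega)$ have a positive definite Hessian throughout $\Omega$. Let $V_1,\dots,V_n$ be independent, with a common density on $\Omega$ bounded between two positive constants, and put $z_i=f(V_i)$. Fix $1<r<\infty$ and $M>0$. There is $c>0$ such that, for all large $n$, the following hold with probability at least $1-\exp(-cn/\log^4n)$.*

*(a) The data are strictly convex, and at least $cn$ nodes are each incident to three edges on which $\varphi(\alpha^{[r]})<-M$ throughout.*

*(b) For every $1<p<\infty$ and every $\alpha^0$ with $\|\varphi(\alpha^0)-\varphi(\alpha^{[r]})\|_\infty\le M$, the matrix $\Phi'(\alpha^0)$ has nullity at least $cn$, and (2.2) has no solution for $\nu=0$.*

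*For an infinite sequence of such nodes, (a) and (b) hold almost surely for all large $n$.*

*Proof.* Almost surely no three nodes are collinear and no four data points are coplanar. The lower convex hull then gives the triangulation of Definition 2.1. Part (b) follows from (a) and Lemma 2.1, and the last assertion follows from the Borel–Cantelli lemma. We prove (a).

Consider first a Poisson process whose intensity is $n$ times the given density. Put $\rho=\rho_0n^{-1/2}$. A disc of radius $\beta k\rho$ contains a cell of the square grid of mesh $\beta k\rho/2$, and the $k$th ring contains $O(k^2)$ such cells. The expected number of nodes in that ring is $O(\rho_0^2k^3)$. Thus, provided $U_{k+1}\subset\Omega$, condition $(A_k)$ fails with probability at most

$$Ck^2e^{-c'\rho_0^2k^2}+C\rho_0^2A^{-1}k^{-2}.$$

Choose $\rho_0$, and then $A$, so that these bounds sum to at most $1/2$.

Take $\theta$ and $C_1$ from Lemma 3.3, and choose $\bar k=O(\log n)$ with $\theta^{\bar k}n\le\rho$. Now take the cluster of Lemma 3.2 with $C_0=10C_1$. Scale it by $\lambda=\rho/(5R)$ and centre it at $X$. For a small $\delta'>0$ consider the condition

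**$(A_0)$** There is exactly one node within distance $\delta'\lambda$ of each cluster point, and there is no other node in $U_1$.

In the coordinates of the cluster, the heights are the values of

$$\tilde f(x)=\lambda^{-2}\big(f(X+\lambda x)-f(X)-\lambda\nabla f(X)\cdot x\big).$$

This change of variables leaves $\varphi$ unchanged and divides energies by $\lambda$.

Choose $\delta'$ and a disc $\Omega_0$ about $X_0$ small enough. For $X\in\Omega_0$ and large $n$, the function $\tilde f$ is then as close to $Q$ on $|x|\le5R$ as we wish. So under $(A_0)$ the nodes in $U_1$ form a $\delta$-copy, and Lemma 3.2(a) holds for them with $\tilde f$ in place of $Q$. By convexity, the strict inequality on the circle extends to its exterior. Hence all triangles of the copy belong to $T$, and the column vertices have no further edges.

Call $X$ *good* if $(A_k)$ holds for $0\le k<\bar k$. Suppose $X$ is good and there are exactly $n$ nodes. By Lemmas 3.2(b) and 3.3, the rescaled copy has energy at most $2C_1\rho/\lambda=C_0R$. By Lemma 3.2(c), the disc $U_1$ contains a node of the kind required in (a).

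Condition $(A_0)$ is independent of the other conditions, and its probability is bounded below independently of $n$ and $X$. So each $X\in\Omega_0$ is good with probability at least some $\pi_0>0$.

Let $X$ range over $3\rho\mathbb Z^2\cap\Omega_0$. There are at least $c'n$ such points, and their discs $U_1$ are disjoint. Divide them into $\bar k^4$ classes according to their lattice coordinates modulo $\bar k^2$. Each class has at least $c'n/\bar k^4$ members. Within a class the discs $U_{\bar k}$ are disjoint, so the events of being good are independent. By Hoeffding's inequality, at least a fraction $\pi_0/2$ of every class is good, except with probability at most $\bar k^4\exp(-c''n/\bar k^4)$.

Finally, condition on the process having exactly $n$ points. This produces the independent sample and multiplies the exceptional probability by $O(\sqrt n)$. Statement (a) follows. ∎

## 4. LOCAL RATES OF CONVERGENCE

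Write $x^\nu=\alpha^\nu-\alpha^*$, and denote one step by $x\mapsto x^+$. We say that the convergence has *order* $s$ if $|x^+|\le C|x|^s$.

An edge $e$ with end values $y=(u,v)$ contributes $\|e\|\psi(y)$ to $\Psi$, where

$$\psi(u,v)=\frac1q\int_0^1\big((1-t)u+tv\big)_+^q\,dt=\frac{u_+^{q+1}-v_+^{q+1}}{q(q+1)(u-v)}.$$

Let $\|e\|H(y)$ be the corresponding $2\times2$ block of (2.3), so that $H(0)=0$. The function $\psi$ is smooth near the points $u=v\ne0$. The closed formula therefore shows that, away from the origin, $H=\psi''$ is locally Hölder continuous with exponent $\min(1,q-1)$. The matrix $H$ is homogeneous of degree $q-2$, and for all $y$

$$\nabla\psi(y)=(p-1)H(y)y. \tag{4.1}$$

**Lemma 4.1.** *Use the norm $|x|^2=x^T\Phi'(\alpha^*)x$ and let $s=\min(2,q)$. For small $x$ the step is well defined and satisfies:*

*(a) $|x^+|\le C|x|^s$ for non-degenerate data;*

*(b) $|x^+|\le C|x|^{\min(2,q-1)}$ for $p<2$;*

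*(c) $|x^+|\le(p-2)|x|+C|x|^q$ for $p\ge2$;*

*(d) $|x^+|\le|x|-c|x|^{3/2}$ for $p=3$, with $c>0$.*

*Proof.* By Lemma 2.1 we may choose coordinates in which $\Phi'(\alpha^*)=I$. Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_1$ collects the edges on which $\varphi(\alpha^*)\equiv0$. Let $Z\ge0$ be their contribution to $\Phi'(\alpha)$. Then

$$\Phi_0'(\alpha)=I+O(|x|^{s-1}),\qquad \Phi_1(\alpha)=(p-1)Zx,$$

the second identity by (4.1). Thus (2.2) reads

$$(\Phi_0'(\alpha)+Z)x^+=(2-p)Zx+\Phi_0'(\alpha)x-\Phi_0(\alpha)+\Phi_0(\alpha^*). \tag{4.2}$$

The last three terms together are $O(|x|^s)$. The matrix on the left is at least $I/2$. Writing $Z=(\Phi_0'+Z)-\Phi_0'$ on the right shows that $|x^+|\le C|x|$. We may therefore replace $\Phi_0'(\alpha)$ on the left by $I$, at the cost of another error $O(|x|^s)$. With $Y=(I+Z)^{-1}$ we obtain

$$x^+=(2-p)(I-Y)x+Y\rho,\qquad |\rho|\le C|x|^s,\qquad 0<Y\le I.$$

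This gives (c). For non-degenerate data $Z=0$, which gives (a). For $p<2$ we have $\|I-Y\|\le\|Z\|\le C|x|^{q-2}$, which gives (b).

Let $p=3$, so that $q=3/2$. In an eigenbasis of $Y$, each coordinate of $x^+$ is a convex combination of the corresponding coordinates of $-x$ and $\rho$. Hence

$$|x^+|^2\le|x|^2-x^TYx+|\rho|^2.$$

By (2.3), $x^TZx\le C|x|^{3/2}$. The Cauchy–Schwarz inequality then yields

$$x^TYx\ge\frac{|x|^4}{x^T(I+Z)x}\ge c|x|^{5/2}.$$

Since $|\rho|^2\le C|x|^3$, statement (d) follows. ∎

The matching examples use *fans*. Take nodes $(t_j,0)$ with $t_0<\dots<t_{k+1}$ and $k\ge2$, and join them all to an apex $W$ above the axis. By (2.1), the space $\mathcal S$ and the iteration split into two independent parts.

The *base part* consists of the continuous piecewise linear functions on the axis with values $\alpha_1,\dots,\alpha_k$ at the inner nodes and $\alpha_0=\alpha_{k+1}=0$. For it,

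$$\Psi=\sum_{j=0}^kh_j\psi(\alpha_j,\alpha_{j+1}),\qquad h_j=t_{j+1}-t_j,$$

and $d_j$ is the jump of the chord slopes at $t_j$. Hence any $\alpha^*$ for which all $\partial_j\Psi(\alpha^*)>0$ is the base part of the solution for some strictly convex data.

The *apex part* is supported on the edges from $W$. We start it at its exact solution, where it remains. It is non-degenerate if $W$ is close enough to $(t_0,0)$, as we now check.

Let $l_j$ be the length of the $j$th edge from $W$, and let $c_j$ be the value of $\varphi(\alpha^*)$ on it at $W$. The $j$th base point lies at height

$$\zeta_j=l_j^2(c_j)_+^{q-1}/(q+1)$$

above the tangent plane at $W$. Condition (2.1) says that $\sum c_j/l_j=\sum c_jt_j/l_j=0$. By strict convexity, $\zeta_j$ vanishes for at most two indices, and these are consecutive.

If some $c_i=0$, then $c_{i'}<0$ for a neighbouring index $i'$. The $\zeta_j$ are then the heights above the chord through the base points $i$ and $i'$, so they do not depend on $W$. Moreover,

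$$\sum_{j\ne i,i'}(t_j-t_{i'})\,\zeta_j^{p-1}l_j^{1-2p}=0.$$

If $0\in\{i,i'\}$, all terms are positive. Otherwise the term $j=0$ dominates as $W\to(t_0,0)$. Both cases are impossible.

From now on we consider only the base part, with its standard Euclidean norm and unit vectors $\mathbf e_j$. We put $A=\Phi'(\alpha^*)$.

**Lemma 4.2.** *In each of the following cases there are strictly convex data with $n\le7$, and initial vectors arbitrarily close to $\alpha^*$, for which all iterates are defined and behave as stated.*

*(a) For $p>2$, with non-degenerate data: $x^\nu\to0$ and $|x^{\nu+1}|\asymp|x^\nu|^q$.*

*(b) For $3/2<p<2$: $x^\nu\to0$ and $|x^{\nu+1}|\asymp|x^\nu|^{q-1}$.*

*(c) For $p>2$, $p\ne3$: $|x^\nu|\asymp(p-2)^\nu|x^0|$.*

*(d) For $p=3$: $|x^\nu|\asymp\nu^{-2}$.*

*Proof.* For (a), take $\alpha^*=(1,0,-1,1)$, $h_2=2$ and all other $h_j=1$. Near $\alpha^*$, the function $\Psi$ is a smooth function plus

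$$\frac{(\alpha_2)_+^{q+1}}{q(q+1)}\Big(\frac2{\alpha_2-\alpha_3}-\frac1{\alpha_1-\alpha_2}\Big).$$

The bracket equals 1 at $\alpha^*$, so (4.2) gives

$$x^+=p^{-1}(x_2)_+^qA^{-1}\mathbf e_2+o(|x|^q).$$

For (b), take $\alpha^*=(0,1)$ and all $h_j=1$. Then $Z=c(x_1)_+^{q-2}\mathbf e_1\mathbf e_1^T$ with $c>0$, and $2<q<3$. Now (4.2) gives

$$x^+=(2-p)c(x_1)_+^{q-1}A^{-1}\mathbf e_1+o(|x|^{q-1}).$$

In both cases the diagonal entries of $A^{-1}$ are positive. So for small $\varepsilon$ the cone $x_j\ge\varepsilon|x|$, with $j=2$ or $j=1$ respectively, is invariant near the origin. The stated rates hold in this cone.

For (c) and (d), take

$$\alpha^*=(1,0,0,1),\qquad (h_0,\dots,h_4)=(1,\varepsilon,1,\varepsilon,1).$$

Split $x$ into $w=(x_1,x_4)$ and $y=(u,v)=(x_2,x_3)$. Then $\Psi=\Psi_0+\psi(y)+\varepsilon\Xi$, where

$$\Psi_0=\psi(0,\alpha_1)+\psi(\alpha_4,0),\qquad \Xi=\psi(\alpha_1,\alpha_2)+\psi(\alpha_3,\alpha_4).$$

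For $|w|\le1/2$, the function $\Psi_0$ is smooth in $w$ with a uniformly positive definite Hessian. Also $\Xi''$ is bounded uniformly in $y$, because $q<2$.

Put $\Delta=y^+-(2-p)y$. By (4.1), equation (2.2) becomes

$$\Phi'(\alpha)(w^+,\Delta)=(O(|w|^2),0)+\varepsilon b, \tag{4.3}$$

$$b=\Xi''(\alpha)x-\nabla\Xi(\alpha)+\nabla\Xi(\alpha^*)+(p-2)\Xi''(\alpha)(0,y).$$

Clearly $b=O(|x|)$. Applying (4.1) to $\Xi$ gives

$$b=\Xi''(\alpha)\big[(2-p)(w,0)-(p-1)\alpha^*\big]+\nabla\Xi(\alpha^*),$$

so $b$ is also bounded.

Let $\theta=|u|/(|u|+|v|)$, and let $\mathcal K$ be the double cone $uv<0$, $1/4\le\theta\le3/4$. On $\mathcal K$, homogeneity gives

$$\|H(y)^{-1}\|\le C|y|^{2-q},\qquad \|\Xi''\|\le C|y|^{q-2}.$$

In the unknowns $(w^+,H(y)\Delta)$, the matrix of (4.3) is therefore $\operatorname{diag}(\Psi_0'',I)+O(\varepsilon)$.

Put $\eta=\min(1,|y|)$. Suppose that $y\in\mathcal K$ and $|w|\le\delta\eta$, where $\delta\le1/2$. For small $\varepsilon$ we obtain

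$$|w^+|\le C(\delta^2+\varepsilon)\eta,\qquad |\Delta|\le C\varepsilon\,|y|\min\big(|y|^{2-q},|y|^{1-q}\big), \tag{4.4}$$

with $C$ independent of $\delta$ and $\varepsilon$. The minimum is at most 1, so $|y^+|\ge\frac12(p-2)|y|$. If we choose first $\delta$ and then $\varepsilon$ small, the condition $|w|\le\delta\eta$ is preserved by the step. We start from $w^0=0$ and $y^0=\lambda(1,-1)$, with $\lambda>0$.

Let $p\ne3$. While $y^\nu\in\mathcal K$, the ratio $|y^{\nu+1}|/|y^\nu|$ is within $C\varepsilon$ of $p-2$, and hence bounded away from 1. Since $1<q<2$, the minima in (4.4) have a sum over $\nu$ that is bounded independently of $\lambda$. The total change of $\theta$ is thus $O(\varepsilon)$, and $y^\nu$ never leaves $\mathcal K$ if $\varepsilon$ is small. The same summability gives $|y^\nu|\asymp\lambda(p-2)^\nu$. This proves (c).

Let $p=3$ and let $\lambda$ be small. By Lemma 4.1(d), the iterates stay small and $|x^\nu|=O(\nu^{-2})$. In (4.3) we now have

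$$\varepsilon b=A(0,y)+o(|y|),\qquad \Delta=O(|y|^{3/2}).$$

Eliminating $w^+$ gives $H(y)\Delta=Sy+o(|y|)$, where $S$ is the Schur complement of the $w$-block in $A$. The matrix $A$ consists of two mirror-image blocks, so $S=\varsigma I$ with $\varsigma>0$. Hence

$$-y^+=y-\varsigma H(y)^{-1}y+o(|y|^{3/2}).$$

For $y=(\theta,\theta-1)$, the entries of $H(y)$ are determined by the moments

$$\tfrac12\int_0^\theta(\theta-t)^{-1/2}t^j\,dt=\theta^{1/2},\quad\tfrac23\theta^{3/2},\quad\tfrac8{15}\theta^{5/2}\qquad(j=0,1,2).$$

Solving the $2\times2$ system shows that the linear function with end values $H(y)^{-1}y$ takes the value $-\Upsilon(\theta)$ at $t=\theta$, where

$$\Upsilon(\theta)=\tfrac34\theta^{-3/2}(5-7\theta+4\theta^2).$$

Note that $\theta$ is the zero of the linear function with end values $y$. A step with $u>0>v$ therefore changes $\theta$ by $\varsigma|u-v|^{1/2}(\Upsilon(\theta)+o(1))$. The next step has the opposite signs. By symmetry, the two steps together change $\theta$ by

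$$\varsigma|u-v|^{1/2}\big(\Upsilon(\theta)-\Upsilon(1-\theta)+o(1)\big).$$

Since $\Upsilon(1/3)>\Upsilon(2/3)$, this change is positive near $\theta=1/3$ and negative near $\theta=2/3$. All changes are small, so the even iterates keep $\theta\in[1/3,2/3]$ and every $y^\nu$ lies in $\mathcal K$.

By (4.4), $|y^{\nu+1}|\ge|y^\nu|-C|y^\nu|^{3/2}$. Thus $|y^\nu|^{-1/2}$ has bounded increments, which proves (d). ∎

Lemmas 4.1 and 4.2 together give the second main result.

**Theorem 4.1.** *The iteration (2.2)–(2.3) is locally well defined and convergent for all strictly convex data on convex domains if and only if $p\le3$. For non-degenerate data this holds for every $1<p<\infty$. The following rates are guaranteed for initial vectors close enough to $\alpha^*$.*

| $p$ | non-degenerate data | all strictly convex data |
|---|---|---|
| $1<p\le3/2$ | order 2 | order 2 |
| $3/2<p<2$ | order 2 | order $1/(p-1)$ |
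| $p=2$ | order 2 | order 2 |
| $2<p<3$ | order $p/(p-1)$ | linear, asymptotic factor $p-2$ |
| $p=3$ | order $3/2$ | error $O(\nu^{-2})$ |
| $p>3$ | order $p/(p-1)$ | none |

*Every subquadratic rate in the table is attained by data with at most seven points. For each $p>3$ there are seven data points for which initial vectors arbitrarily close to $\alpha^*$ generate iterates tending to infinity.*

The order 2 in the non-degenerate column is the result of Reference [4]. The examples are essentially univariate, so they limit the univariate algorithm in the same way.

## 5. AN EXAMPLE AND CONCLUDING REMARKS

Breakdown can be checked by hand on a small set. Take $f=x^2+y^2$, the nodes $(j,0)$ for $j=-2,\dots,2$, and the apex $W=(0,2)$. Let $l_j=\sqrt{j^2+4}$. On the $j$th edge from $W$, the second derivative of Nielson's network vanishes at the base. At $W$ it equals $3(j^2-\bar c)/l_j^2$, where by (2.1)

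$$\bar c=\frac{\sum j^2l_j^{-3}}{\sum l_j^{-3}}\approx1.357.$$

The three edges with $|j|\le1$ are inactive, so the first Newton system has no solution.

This example is a boundary effect. By contrast, the proof of Theorem 3.1 finds a number of blocked nodes proportional to $n$ in any prescribed disc inside $\Omega$.

The breakdown is specific to networks. In one variable with $p=2$, the basis functions $B_j$ are non-negative, and a Newton step gives

$$\int_{\{\varphi(\alpha^\nu)>0\}}\varphi(\alpha^{\nu+1})B_j=d_j>0.$$

So $\varphi(\alpha^{\nu+1})$ is positive somewhere on the support of every $B_j$, and the next matrix is again invertible.

Theorem 3.1 is asymptotic, and the constant $c$ produced by its proof is extremely small. It does not predict the sample size at which breakdown becomes likely in practice. Nor does it cover methods that regularize $\Phi'$ or that start far from the unconstrained network. It does show that one of these two changes is needed for an algorithm that is to work on large random samples.
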